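# A Midpoint Proof of the Unified Convergence Theorem for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Riabinin, Khaled and Richtárik (2025) proved a convergence theorem for gradient descent under a parametric assumption that covers several convex and nonconvex function classes. We prove their theorem, with the same constants, by evaluating one affine function at the midpoint of each step. The stepsize rule and the assumption become consecutive links in one chain of inequalities, and a difference of squares finishes the argument. The original proof is already short, and our simplification is modest: it reduces the bookkeeping but uses the same three inequalities. We show that none of the three can be dropped from a proof of the descent inequality by weighted summation, and that their weights are forced.

## 1 Introduction

Many guarantees for gradient descent use convexity only to ensure that the negative gradient points roughly toward a solution. Weak quasi-convexity (Hardt et al., 2018), the aiming condition (Liu et al., 2023) and the $\alpha$-$\beta$ condition (Islamov et al., 2024) each assume such an alignment directly. Riabinin et al. (2025) placed these conditions in a common framework, whose main theorem has several interacting parameters. This note asks how little calculation that theorem needs.

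**Problem statement.** To minimize $f:\mathbb R^d\to\mathbb R$, we run

$$x^{k+1}=x^k-\gamma^k\nabla f(x^k),\qquad \gamma^k>0 .$$

**The unified assumption.** Both hypotheses below are due to Riabinin et al. (2025).

**Assumption 1.1.** The objective $f$ is $C^1$, and its set $S$ of global minimizers is nonempty.

**Assumption 1.2.** We are given a nonempty set $\tilde S\subseteq S$ and, for each $x\in\mathbb R^d$, a point $x_p\in\tilde S$ nearest to $x$. For some progress function $P(\cdot\,;\tilde S)\ge0$ and constants $c_1>0$, $c_2\ge0$,

$$\langle\nabla f(x),x-x_p\rangle\ge c_1P(x;\tilde S)-c_2\qquad\text{for all }x\in\mathbb R^d .$$

Throughout, $r_k:=\|x^k-x^k_p\|$ and $P_k:=P(x^k;\tilde S)$.

**Our contributions.** We give a self-contained proof of the main theorem of Riabinin et al. (Theorem 2.1 below, proved in Appendix A). The same calculation yields their stochastic theorem (Theorem 2.4).

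The gain is in the organization of the algebra. If simplicity is measured by the number of inequalities used, our proof ties with the original and does not beat it. Proposition 2.2 shows that, in the standard weighted-sum format built from these inequalities, no proof can.

### 1.1 Brief literature review

**The original proof.** The closest work is Appendix B.1 of Riabinin et al. (2025), the only earlier proof of the full statement that we know. It expands the squared distance, bounds the quadratic term by the stepsize rule, merges the resulting inner products, applies Assumption 1.2, and collects the multiples of $c_2$. We keep its potential $r_k^2$, its comparison of the old and new projections, and its final summation.

**Relaxed projections and Polyak stepsizes.** Tracking distances under relaxed projections onto hyperplanes goes back to Agmon (1954) and Motzkin and Schoenberg (1954), and in minimization to Polyak (1969). Our affine function comes from that viewpoint, and the difference-of-squares identity is classical. Working with a shifted, nonnegative loss is also standard for stochastic Polyak stepsizes (Loizou et al., 2021; Islamov et al., 2024; Orabona and D'Orazio, 2025).

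**Simplicity of proofs.** Goujaud et al. (2023) describe first-order convergence proofs as weighted sums of hypotheses plus nonnegative residuals. Berg Thomsen et al. (2026) compare such proofs by counting the active hypotheses and residual terms. We use this format in Section 2.3. None of our proofs relies on a cited result.

## 2 Main Theory & Results

We begin by rewriting the stepsize condition and stating the theorem. We then examine what cannot be improved, and end with stochastic gradients.

### 2.1 Discussion of the stepsize condition

For $0<\alpha<2$ and $\beta^k\ge0$, the admissible stepsizes are those with

$$\gamma^k\|\nabla f(x^k)\|^2\le(2-\alpha)\left(\langle\nabla f(x^k),x^k-x^k_p\rangle+c_2+\beta^k\right).\tag{1}$$

The last factor is the value at $x^k$ of the affine function

$$\ell_k(y):=\langle\nabla f(x^k),y-x^k_p\rangle+c_2+\beta^k ,$$

and the left side is the amount by which $\ell_k$ falls during the step. So (1) says exactly this:

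> Halfway through the step, $\ell_k$ retains at least the fraction $\alpha/2$ of its starting value.

Assumption 1.2 bounds that starting value from below. The midpoint value, in turn, determines the change in squared distance to $x^k_p$. These observations are the whole proof.

### 2.2 Main Convergence Theorem

**Theorem 2.1** (Riabinin et al., 2025, Theorem 2.1). *Suppose that Assumptions 1.1 and 1.2 hold, that $0<\alpha<2$ and $\beta^k\ge 0$, and that each $\gamma^k>0$ obeys (1). Then, for every $k\ge0$,*

$$r_{k+1}^2\le r_k^2-\alpha c_1\gamma^kP_k+(2-\alpha)\beta^k\gamma^k+2c_2\gamma^k,\tag{2}$$

*and, for every $K\ge0$,*

$$\min_{0\le k\le K}P_k\le\frac{\sum_{k=0}^K\gamma^kP_k}{\sum_{k=0}^K\gamma^k}\le\frac{r_0^2}{\alpha c_1\sum_{k=0}^K\gamma^k}+C^K,\tag{3}$$

*where*

$$C^K:=\frac{(2-\alpha)\sum_{k=0}^K\gamma^k\beta^k}{\alpha c_1\sum_{k=0}^K\gamma^k}+\frac{2c_2}{\alpha c_1}.$$

The original statement divides (1) by $\|\nabla f(x^k)\|^2$, takes $\beta^k>0$, and lists a constant $\gamma_\star$ that it does not use. The version above therefore contains it in full.

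### 2.3 Examples and limits of simplification

The following example shows that the radius $C^K$ cannot be lowered in general. Cycling for Polyak-type stepsizes was exhibited earlier by Orabona and D'Orazio (2025, Proposition 2).

***Example 1.*** Fix $0<\alpha<2$, $c_1>0$, $c_2\ge0$ and constant values $\gamma^k=\gamma>0$, $\beta^k=\beta>0$. On $\mathbb R$, take

$$f(x)=\frac{x^2}{\gamma},\qquad\tilde S=\{0\},\qquad P(x;\tilde S)=\frac{2x^2/\gamma+c_2}{c_1},$$

so that Assumption 1.2 holds with equality. Put $a:=(2-\alpha)(c_2+\beta)/\alpha$ and start at $x^0=u:=\sqrt{\gamma a/2}$. Then $x^k=(-1)^ku$, both sides of (1) equal $2a$, and $P_k=(a+c_2)/c_1=C^K$ for all $k$ and $K$.

Next we ask whether (2) could follow from fewer inequalities. Fix parameters as in Example 1. Regard the iterate $x$, the gradient $g$, the old and new projections $p$ and $q$, and the progress value $P$ as free variables, and put $x^+:=x-\gamma g$. The three inequalities used in both proofs are $H_i\ge0$, where

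$$
\begin{aligned}
H_1&:=\|x^+-p\|^2-\|x^+-q\|^2 &&\text{(nearest point)},\\
H_2&:=(2-\alpha)\big(\langle g,x-p\rangle+c_2+\beta\big)-\gamma\|g\|^2 &&\text{(stepsize)},\\
H_3&:=\langle g,x-p\rangle+c_2-c_1P &&\text{(Assumption 1.2)}.
\end{aligned}
$$

Inequality (2) reads $D\ge0$, where

$$D:=\|x-p\|^2-\|x^+-q\|^2-\alpha c_1\gamma P+(2-\alpha)\beta\gamma+2c_2\gamma .$$

**Proposition 2.2.** *Suppose that $D=\lambda_1H_1+\lambda_2H_2+\lambda_3H_3+R$ identically, where the $\lambda_i$ depend only on the fixed parameters. Suppose also that $R\ge0$ whenever $P\ge0$ and $\|x-p\|\le\|x-q\|$. Then $(\lambda_1,\lambda_2,\lambda_3)=(1,\gamma,\alpha\gamma)$ and $R=0$.*

Thus every proof of (2) in this format has three active hypotheses and no residual. Such proofs, including the original and ours, can differ only in how they arrange the calculation. The proposition makes no claim about other formats.

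### 2.4 Extension to the stochastic setting

**Problem formulation.** Now let $f(x)=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)]$ and $x^{k+1}=x^k-\gamma^k\nabla f_\xi(x^k)$, where $\xi$ denotes the fresh sample drawn at step $k$.

**Assumption 2.3.** With $\tilde S$ and $x_p$ as before, each sample has constants $c_{1\xi}>0$, $c_{2\xi}\ge0$ and a function $P_\xi(\cdot\,;\tilde S)\ge0$ such that

$$\langle\nabla f_\xi(x),x-x_p\rangle\ge c_{1\xi}P_\xi(x;\tilde S)-c_{2\xi}\qquad\text{for all }x\in\mathbb R^d.$$

The *sampled form* of a formula is obtained by replacing $f,P,c_1,c_2,\beta^k$ with $f_\xi,P_\xi,c_{1\xi},c_{2\xi},\beta^k_\xi$.

**Theorem 2.4.** *Suppose that Assumptions 1.1 and 2.3 hold, with $0<\alpha<2$ and $\beta_\xi^k\ge0$. Let $\gamma^k=\min\{\tilde\gamma^k,\gamma_b\}$, where $\gamma_b>0$ and $\tilde\gamma^k\ge\gamma_\star>0$ obeys the sampled form of (1). Put $\gamma_{\min}:=\min\{\gamma_\star,\gamma_b\}$.*

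*(i) The sampled form of (2) holds at every step. With $B=(2-\alpha)\gamma_b$,*

$$\min_{0\le k\le K}\mathrm E\big[c_{1\xi}P_\xi(x^k;\tilde S)\big]\le\frac{\mathrm E[r_0^2]+B\sum_{k=0}^K\mathrm E[\beta^k_\xi]}{\alpha\gamma_{\min}(K+1)}+\frac{2\gamma_b\,\mathrm E[c_{2\xi}]}{\alpha\gamma_{\min}}.\tag{4}$$

*(ii) If $P_\xi$ may take negative values, then (4) holds with $B=2\gamma_b-\alpha\gamma_{\min}$, provided the expectations are finite.*

Part (i) is Theorem 2.6 of Riabinin et al. (2025). Part (ii) applies the shifting device of Loizou et al. (2021) to $\ell_k(x^k)$. At the price of a possibly larger $B$, it admits $P_\xi(x;\tilde S)=f_\xi(x)-f_\xi(x_p)$, which can be negative without interpolation.

## 3 Impact Statement

This note concerns the proof of an existing theorem and introduces no new algorithm or application.

# Appendix

## A Proofs from Section 2.2

### A.1 Proof of Theorem 2.1

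Let $m:=\frac12(x^k+x^{k+1})$, so that $2\ell_k(m)=2\ell_k(x^k)-\gamma^k\|\nabla f(x^k)\|^2$. Condition (1) and Assumption 1.2 are, respectively, the two inequalities

$$2\ell_k(m)\ \ge\ \alpha\,\ell_k(x^k)\ \ge\ \alpha\,(c_1P_k+\beta^k).\tag{5}$$

Since $x^k_p\in\tilde S$, we have $r_{k+1}\le\|x^{k+1}-x^k_p\|$. Factoring a difference of squares gives

$$r_k^2-r_{k+1}^2\ \ge\ 2\langle x^k-x^{k+1},\,m-x^k_p\rangle\ =\ 2\gamma^k\big(\ell_k(m)-c_2-\beta^k\big).\tag{6}$$

Substituting (5) into (6) gives (2). For (3), sum (2) over $k=0,\dots,K$, use $r_{K+1}^2\ge0$, divide by $\alpha c_1\sum_{k=0}^K\gamma^k$, and bound the minimum by the weighted mean. ∎

## B Proofs from Section 2.3

### B.1 Proof of Proposition 2.2

Expanding $\|x^+-p\|^2$ shows that $D=H_1+\gamma H_2+\alpha\gamma H_3$. Hence

$$R=(1-\lambda_1)H_1+(\gamma-\lambda_2)H_2+(\alpha\gamma-\lambda_3)H_3 .\tag{7}$$

Restrict all vectors to one coordinate axis. Take $a$ and $u$ from Example 1, and fix $p=0$ and $g=2u/\gamma$. Then $gu=a$, and $H_2=0$ at $x=u$. For $t=(t_1,t_2,t_3)$ near $0$, set

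$$x=u+\frac{t_2}{(2-\alpha)g},\qquad P=\frac{gx+c_2-t_3}{c_1},\qquad q=x^+-\sqrt{(x^+)^2-t_1}.$$

At $t=0$ we have $x^+=-u\ne0$, $P>0$ and $|x-p|=u<3u=|x-q|$. By continuity, for all small $t$ the square root is defined and the conditions for $R\ge0$ hold.

By construction, $H_i=t_i$ for $i=1,2,3$. So (7) is a linear form in $t$ that is nonnegative on a neighborhood of $0$. Its three coefficients must vanish, and (7) then gives $R=0$ identically. ∎

## C Proofs from Section 2.4

### C.1 Proof of Theorem 2.4

Because $0<\gamma^k\le\tilde\gamma^k$, the stepsize $\gamma^k$ obeys the sampled form of (1). Appendix A never uses the fact that points of $\tilde S$ minimize the function being differentiated. Therefore (5), (6) and (2) hold in sampled form, whatever the sign of $P_\xi$. Also $\gamma_{\min}\le\gamma^k\le\gamma_b$.

We claim that, in both cases,

$$\alpha\gamma_{\min}\,c_{1\xi}P_\xi(x^k;\tilde S)\le r_k^2-r_{k+1}^2+B\beta^k_\xi+2\gamma_bc_{2\xi}.\tag{8}$$

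In case (i), this follows from (2), since $P_\xi$, $\beta^k_\xi$ and $c_{2\xi}$ are nonnegative. In case (ii), condition (1) forces $\ell_k(x^k)\ge0$, so (5) and (6) give

$$\alpha\gamma_{\min}\big(c_{1\xi}P_\xi(x^k;\tilde S)+\beta^k_\xi\big)\le\alpha\gamma_{\min}\ell_k(x^k)\le\alpha\gamma^k\ell_k(x^k)\le r_k^2-r_{k+1}^2+2\gamma_b(c_{2\xi}+\beta^k_\xi),$$

which is (8).

Sum (8) over $k=0,\dots,K$, use $r_{K+1}^2\ge0$, take expectations, and divide by $\alpha\gamma_{\min}(K+1)$. Bounding the minimum by the mean gives (4). ∎
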